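# Coverability-Adaptive Optimal Regret for Reinforcement Learning with Multinomial Logit Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The known regret bounds for episodic Markov decision processes with multinomial logit (MNL) transitions, including the variance-adaptive ones, are linear in the feature dimension $d$. We replace $d$ in the leading term by $\sqrt{d\ell}$, where $\ell=\min\{d,\log C_\star\}$ and $C_\star$ is the coverability coefficient of the unknown MDP. For any sequence of initial states fixed in advance, our algorithm has leading regret $\tilde O(\sqrt{d\ell H\mathbb V_K})$. Here $H$ is the horizon and $\mathbb V_K$ is the variance of the optimal value function accumulated over $K$ episodes. The algorithm runs in polynomial time and knows neither $C_\star$ nor $\mathbb V_K$. We prove a matching lower bound. Consequently, for bounded logits and large $K$, the minimax regret over state spaces of arbitrary size is $\tilde\Theta(\sqrt{d\min\{d,H\log|\mathcal A|\}H^3K})$.

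## 1 Introduction

Tabular guarantees in reinforcement learning (RL) grow with the number of states, so large problems require a parametric model. Linear transition models are convenient, but they need not define probability distributions. The MNL-MDP of Hwang and Oh (2023) avoids this problem by passing linear scores through a softmax.

Kim, Oh, Iyengar and Zeevi (2026) and Boudart, Gaillard and Rudi (2026) recently gave regret bounds for this model that shrink with the variance met during learning. Both bounds are linear in $d$, as is the lower bound of Park, Kwon and Lee (2025). That lower bound, however, uses exponentially many actions. It does not say what is possible when the state space is huge but the learner has limited influence on where it goes.

We show that the price of this influence is only the logarithm of the coverability coefficient. Table 1 summarizes the comparison.

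**Table 1.** Regret bounds, omitting logarithms and norm bounds. The quantities $\rho$ and $\kappa$ are defined in Section 3, and $\ell,\mathbb V_K,\Sigma_K$ in Section 6. The quantity $\mathbb V'_K$ is $\mathbb V_K$ with the optimal action in place of the played one.

| | Paper | Leading term | Additive term |
|---|---|---|---|
| Upper | Cho et al. (2024); Li et al. (2024) | $dH^2\sqrt K$ | $\kappa^{-1}d^2H^2$ |
| | Boudart et al. (2026) | $d\sqrt{H\mathbb V'_K}$ | includes forced exploration |
| | Kim et al. (2026), as stated (see Remark 10) | $dH\sqrt{\Sigma_K}$ | $\kappa^{-1}d^{5/2}H^{5/2}$ |
| | **Theorem 6** | $\sqrt{d\ell H\mathbb V_K}$ | $(\rho+\sqrt\ell)d^2H^2$ |
| | **Corollary 7** | $\sqrt{d\ell H^3\min\{K,\Sigma_K\}}$ | $(\rho+\sqrt\ell)d^2H^2$ |
| Lower | Park et al. (2025) | $dH^{3/2}\sqrt K$ | |
| | **Theorem 9** | $\sqrt{d\ell H\mathbb V_K}$ | |

Our contributions are the following.

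- **Square-root dependence on the dimension.** Theorem 6 gains a factor $\sqrt{d/\ell}$ and remains variance-adaptive. Its leading term depends only logarithmically on the norm bounds. Neither term needs a bound on the number of states or of reachable states.
- **Adaptation to unknown coverability.** The algorithm tests simulated Gaussian errors instead of taking a union bound. Lemma 5 transfers the outcome of these tests to the true estimation error.
- **A matching lower bound.** Theorem 9 shows that the leading term is optimal for every $\ell$. It also shows that the bound $dH\sqrt{\Sigma_K}$ of Kim et al. (2026) cannot hold as stated.

The gain in $d$ requires that the initial states do not react to the learner. When they do, Theorem 6 still holds with $\ell$ replaced by $d$. We do not claim that the additive term is optimal.

## 2 Related Works

Cho et al. (2024) and Li et al. (2024) removed the curvature constant $\kappa$ from the leading term of Hwang and Oh (2023). Kim et al. (2026) use an online Newton step with gradient outer products, and our pilot estimator follows this choice. Boudart et al. (2026) use the variance of the optimal value function, with an exploration phase and a non-concave optimization step. Wang et al. (2024) prove second-order bounds for general model classes. Coverability was introduced by Xie et al. (2023), whose bounds depend on it polynomially.

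For finite-armed bandits, $\sqrt d$ rates come from the layering of Auer (2002) and Chu et al. (2011). Li, Lu and Zhou (2017) and Jun et al. (2021) extended it to logistic rewards. The closest work is Bae and Lee (2026), who split each layer into a pilot sample and a one-step correction sample. MDPs add a feedback loop: transition noise at one step determines the design at the next, and hence later policies.

We borrow several other ideas. Contrasting an observation with a simulated one is noise-contrastive estimation (Gutmann and Hyvärinen, 2010). Our regression weights are the corruption-robust weights of He et al. (2022). Gaussian criteria replace union bounds in the bandit designs of Katz-Samuels et al. (2020) and Wagenmaker et al. (2021). Writing noise as a sum of dependent Gaussians is the subject of Song (2026) and Hua, Song and Tudose (2026). We need only an elementary case, which we prove.

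## 3 Multinomial Logit Markov Decision Process

The state and action sets $\mathcal S,\mathcal A$ are finite, and the reward $r:\mathcal S\times\mathcal A\to[0,1]$ is known. We write $z=(s,a)$. Policies may be randomized and may depend on the history of the episode. In episode $k$ the learner sees $s_{k,1}$, chooses $\pi_k$, and visits $z_{k,1},\dots,z_{k,H}$. With the usual value functions, the regret is
$$R_K=\sum_{k=1}^K\big(V_1^\star(s_{k,1})-V_1^{\pi_k}(s_{k,1})\big).$$
The initial states are *oblivious* if their sequence is fixed before the interaction. The learner need not know this sequence.

**Definition 1 (MNL-MDP).** There are known reachable sets $\mathcal S_h(z)$ and known features with $\|\phi(z,s')\|_2\le B$, where $B\ge1$. Let
$$P_h(s'\mid z,\theta)\propto\exp(\phi(z,s')^\top\theta),\qquad s'\in\mathcal S_h(z).$$
The kernel at step $h$ is $P_h(\cdot\mid z,\theta_h^\star)$, where $\theta_h^\star$ is an unknown point of the unit ball $\Theta\subset\mathbb R^d$.

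This is the model of Kim et al. (2026), rescaled so that $B=\max\{1,B_\Phi B_\theta\}$. Let $\rho\ge1$ be a known number such that
$$P_h(s'\mid z,\theta)\le\rho\,P_h(s'\mid z,\theta')\qquad\text{for all }h,z,s'\text{ and }\theta,\theta'\in\Theta.$$

One can take $\rho=\min\{e^{4B},2/\kappa\}$. Here $\kappa$ is the smallest eigenvalue of the log-sum-exp Hessian over $\Theta$. This Hessian annihilates constants, so we take $\kappa$ on their orthogonal complement, over pairs with at least two successors. Evaluating the Hessian on a centered coordinate vector shows that every transition probability on a reachable set is at least $\kappa/2$.

Given $\delta\in(0,1)$, set
$$L=10\log\frac{2BHK}{\delta},\qquad\beta=2200B^2dL,\qquad\alpha=\frac{\sqrt\lambda}{\beta},\qquad\eta=12B,$$
where $\lambda\in[L,dL]$ is a parameter with default value $L$.

## 4 Contrastive Parameter Estimation Procedure

Fix a step $h$ and omit it from the notation. A *stream* is a sequence of at most $K$ transitions $(z_i,s_i')$ with adaptively chosen $z_i$. Each transition comes with an independent fair coin $\iota_i$. Samples with $\iota_i=1$ *steer* exploration, and the others are *held out*.

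**Algorithm 1 (stream update).** Start from $\bar\theta=\hat\theta=\hat m=0$, $G=4B^2I$ and $M=\hat M=\lambda I$. On receiving $(z_i,s_i',\iota_i)$:

1. Draw $\tilde s_i\sim P(\cdot\mid z_i,\bar\theta)$. Set $x_i=\phi(z_i,s_i')-\phi(z_i,\tilde s_i)$ and $\gamma_i=1\wedge(\alpha/\|x_i\|_{M^{-1}})$.
2. If $\iota_i=1$, add $x_ix_i^\top$ to $G$ and $\gamma_ix_ix_i^\top$ to $M$. Replace $\bar\theta$ by the $G$-norm projection of $\bar\theta+\eta G^{-1}x_i$ onto $\Theta$.
3. If $\iota_i=0$, add $\gamma_ix_ix_i^\top$ to $\hat M$ and $\gamma_ix_i(2+x_i^\top\bar\theta)$ to $\hat m$. Set $\hat\theta=\hat M^{-1}\hat m$.

A subscript $i$ on a statistic denotes its value after sample $i$.

### 4.1 Reduction to Linear Regression

Write $x_i=\varsigma_ix_i^\circ$, where $\varsigma_i\in\{\pm1\}$ and $x_i^\circ$ is determined by $z_i$ and the unordered pair $\{s_i',\tilde s_i\}$. If the two states coincide, let $\varsigma_i$ be a fair sign. Put $t_i=x_i^\top(\theta^\star-\bar\theta_{i-1})$ and $t_i^\circ=\varsigma_it_i$.

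**Lemma 1 (Contrast Identity).** Given the past, $z_i$, $\iota_i$ and the unordered pair, $\varsigma_i$ has mean $\tanh(t_i^\circ/2)$. Given only the past and $z_i$,
$$\mathbb E t_i^2/(6B)\le\mathbb Et_i\le\mathbb Et_i^2/2.$$

**Lemma 2 (Error Decomposition).** With probability at least $1-2e^{-L}$, for all $n$,
$$\|\bar\theta_n-\theta^\star\|_{G_n}^2+\sum_{i\le n}t_i^2\le\beta,\qquad M_n\preceq9\hat M_n,\qquad\|\hat\theta_n-\theta^\star-\hat M_n^{-1}N_n\|_{M_n}\le14\sqrt\lambda,$$
where $N_n=2\sum_{i\le n}(1-\iota_i)\gamma_ix_i^\circ\big(\varsigma_i-\tanh(t_i^\circ/2)\big)$.

The bias is therefore dimension-free when $\lambda=L$. The next lemma handles the noise.

**Lemma 3 (Eight Gaussians).** For any $\{\pm1\}$-valued $\varsigma$, on an enlarged probability space, $(\varsigma-\mathbb E\varsigma)/2$ is a sum of eight standard Gaussian variables, not necessarily independent.

### 4.2 Pilot and Refined Transition Kernels

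Let $P$ be the true kernel and let $\bar P=P(\cdot\mid\cdot,\bar\theta)$ be the *pilot* kernel. Write $\mathrm{sd}(F)$ and $\overline{\mathrm{sd}}(F)$ for the standard deviation of $F(s')$ under $P(\cdot\mid z)$ and $\bar P(\cdot\mid z)$. Let $\bar{\mathbb E}_z$ average over $x=\phi(z,s')-\phi(z,s'')$, with $s',s''$ drawn independently from $\bar P(\cdot\mid z)$.

With $\mathrm{clip}$ denoting truncation to $[-1,1]$, the *refined* kernel is
$$\hat P(s'\mid z)=\bar P(s'\mid z)\Big(1+\bar{\mathbb E}_z\big[\mathrm{clip}(x^\top(\hat\theta-\bar\theta))\,\big|\,s'\big]\Big).$$
It is nonnegative, and it sums to one by antisymmetry. For a function $\chi:\mathbb R^d\to[0,1]$, define
$$w(z)=\rho\beta\,\bar{\mathbb E}_z\|x\|_{G^{-1}}^2,\qquad u_\chi(z)=\Big(\bar{\mathbb E}_z\big[\chi(x)^2\mathbf 1\{\|x\|_{M^{-1}}\le\alpha\}\big]\Big)^{1/2},$$
$$y_\chi(z)=w(z)+u_\chi(z)^2+\bar{\mathbb E}_z\big[\chi(x)\mathbf 1\{\|x\|_{M^{-1}}>\alpha\}\big].$$

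**Lemma 4 (Kernel Errors).** Suppose $\|\bar\theta-\theta^\star\|_G^2\le\beta$, and let $\hat\chi(x)=1\wedge|x^\top(\hat\theta-\theta^\star)|$. For every $z$ and every $F:\mathcal S\to[0,1]$:

(i) $\mathrm{sd}(F)\le\sqrt2\,\overline{\mathrm{sd}}(F)+\sqrt w$ and $|(P-\bar P)F|\le\sqrt w\,\overline{\mathrm{sd}}(F)+w$. Both also hold with $\mathrm{sd}$ and $\overline{\mathrm{sd}}$ exchanged.

(ii) $|(\hat P-P)F|\le2u_{\hat\chi}\,\mathrm{sd}(F)+2y_{\hat\chi}$.

## 5 Coverability-Adaptive MNL-MDP Algorithm

Inside the algorithm and its analysis, rewards are divided by $H$, so all values lie in $[0,1]$.

**Alarms.** A *rate* is a collection $q=(q_h)$ of nonnegative functions of $z$. After choosing $a_h$, the learner draws and observes an independent uniform variable $\omega_h\in[0,1]$. The alarm of $q$ rings at time
$$T_q=\min\{h\le H:\omega_h\le q_h(z_h)\},\qquad\min\emptyset=\infty.$$
For the current initial state, let $\mathsf p^\pi(q)$ and $\bar{\mathsf p}^\pi(q)$ be the probabilities of $\{T_q\le H\}$ under $P$ and $\bar P$.

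**Layers.** There are $J=\lceil\log_2(2K)\rceil$ layers, each with its own $H$ streams. Let $\hat P^j$ be the current refined kernel of layer $j$, and let $\hat P^0$ be any fixed kernel. Put $\epsilon_j=c^{-3}2^{-j}$, where $c$ is the small absolute constant of Lemma 8.

Layer $j$ receives the optimal value function $f$ of $\hat P^{j-1}$ and its gap function
$$g_h(z)=f_h(s)-r(z)/H-\hat P_h^{j-1}f_{h+1}(z)\in[0,1].$$

**Tests.** For $\xi=(\xi_1,\dots,\xi_H)\in\mathbb R^{dH}$, use the statistics of layer $j$ to define
$$\chi_h^\xi(x)=1\wedge\big(|x^\top\xi_h|+\sqrt\lambda\|x\|_{M_h^{-1}}\big),$$
$$u_h^\xi=u_{\chi_h^\xi},\qquad y_h^\xi=y_{\chi_h^\xi},\qquad q_h^\xi=y_h^\xi+u_h^\xi\,\overline{\mathrm{sd}}(f_{h+1}).$$
We say that $\xi$ *passes* if
$$\max_\pi\big\{\bar{\mathsf p}^\pi(q)-b\,\bar{\mathsf p}^\pi(g)\big\}\le b\,\epsilon_{j-1}\tag{1}$$
holds both for $(q,b)=(y^\xi,c^4)$ and for $(q,b)=(q^\xi,c^2)$.

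**Algorithm 2 (CA-MNL).** In episode $k$, observe $s_{k,1}$. For $j=1,\dots,J$:

1. Draw $\lceil2L\rceil$ independent vectors $\xi$ from $\mu=\bigotimes_h\mathcal N(0,M_h^{-1})$.
2. If all of them pass, the episode *clears* layer $j$. Continue to the next layer.
3. Otherwise the episode *explores* in layer $j$. Play a maximizer of a violated instance of (1), and then toss one fair coin $\iota_k$. Feed the $H$ transitions, with this coin, to the streams of layer $j$. End the episode.

If all layers are cleared, play a greedy optimal policy of $\hat P^J$ and make no update.

The maximum in (1) is computed exactly by backward induction on $\mathcal S\times\{0,1\}^2$, where the two bits record which alarms have rung. If reachable sets have at most $U$ elements, an episode costs $\tilde O(H|\mathcal S||\mathcal A|Ud(U+d)+Hd^3)$ operations.

The tests of a layer never read its held-out data. Nevertheless, they control the error of the estimator built from those data.

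**Lemma 5 (From Simulated to True Errors).** Suppose the initial states are oblivious, or $\lambda=dL$. On the event that Lemma 2 holds in all streams, and outside a further event of probability $17KJHe^{-L}$, the following holds. Whenever an episode clears a layer, there are passing vectors $\xi^1,\dots,\xi^{16}$ such that
$$\hat\chi_h\le150\sum_{l=1}^{16}\chi_h^{\xi^l}\qquad\text{for all }h.$$

## 6 Regret Analysis

**Definition 2 (Coverability; Xie et al., 2023).** Under the true kernel, let
$$C_\star=\max_{s_1,h}\ \sum_z\sup_\pi\mathbb P^\pi(z_h=z\mid s_1),\qquad\ell=\min\{d,\log C_\star\},$$
where $s_1$ ranges over the possible initial states.

Clearly $C_\star\le|\mathcal S||\mathcal A|$. Comparison with the uniformly random policy gives $C_\star\le|\mathcal A|^H$ for every state space. If the state consists of a component with $S_0$ values and an arbitrarily large exogenous component, then $C_\star\le S_0|\mathcal A|$.

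In the original reward scale, define
$$v_{k,h}=\mathrm{Var}\big(V_{h+1}^\star(s')\mid z_{k,h}\big),\qquad\sigma_{k,h}^2=\max_{\|F\|_\infty\le1}\mathrm{Var}\big(F(s')\mid z_{k,h}\big).$$
Let $\mathbb V_K=\sum_{k,h}v_{k,h}$ and $\Sigma_K=\sum_{k,h}\sigma_{k,h}^2$. The latter is the variance measure of Kim et al. (2026), and $v_{k,h}\le H^2\sigma_{k,h}^2$.

**Theorem 6 (Regret Upper Bound of CA-MNL).** Suppose the initial states are oblivious, or $\lambda=dL$. For every MNL-MDP, with probability at least $1-\delta$,
$$R_K=O\bigg(L\sqrt{d(\ell+\lambda)}\sum_{h=1}^H\sqrt{\sum_{k=1}^Kv_{k,h}}+\Big(\rho+\sqrt{\ell/\lambda}\Big)B^2d^2H^2L^3\bigg),$$
where $O(\cdot)$ hides an absolute constant.

**Corollary 7.** On the same event, the sum over $h$ may be replaced by $\sqrt{H\mathbb V_K}$ or by $H^{3/2}\sqrt{\min\{K,\Sigma_K\}}$.

The default $\lambda=L$ gives the rates of Table 1 without knowledge of $C_\star$. If a bound $\ell\le\bar\ell\le d$ is known, then $\lambda=\max\{L,\bar\ell\}$ gives $\tilde O(\sqrt{d\bar\ell H\mathbb V_K}+\rho B^2d^2H^2)$.

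The proof shows that every cleared layer halves the error of the model. Work in the normalized scale and fix the initial state. Write
$$\tau_h=\mathrm{sd}(V_{h+1}^\star),\qquad\Delta=V_1^\star-V_1^\pi,\qquad\Delta_\epsilon=\Delta+\epsilon,\qquad\mathsf S_q[\psi]=\mathbb E^\pi\sum_{h\le T_q\wedge H}\psi_h(z_h),$$
with the dependence on $\pi$ suppressed.

**Definition 3 (Accurate Kernel).** A kernel $\hat P$ is *$\epsilon$-accurate* if there are rates $u\le1$ and $y\ge u^2$ such that:

- $|(\hat P-P)F|\le2u\,\mathrm{sd}(F)+2y$ for all $h$, $z$ and $F:\mathcal S\to[0,1]$;
- $\mathsf p(y)\le c^3\Delta_\epsilon$ and $\mathsf S_y[u\tau]\le c\Delta_\epsilon$ for every policy.

**Lemma 8 (Explore or Refine).** There is an absolute constant $c>0$ for which the following holds on the events of Lemmas 2 and 5. Suppose $\hat P^{j-1}$ is $\epsilon_{j-1}$-accurate.

(a) If the episode clears layer $j$, then $\hat P^j$ is $\epsilon_j$-accurate.

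(b) If it explores in layer $j$ because of $\xi$, the played policy satisfies $\Delta=O\big(\mathsf p(y^\xi+u^\xi\tau)\big)$.

We now state the lower bound.

**Theorem 9 (Lower Bound for MNL-MDP).** Let $H\ge4$, $|\mathcal A|\ge2$, $K\ge d^2H$ and $0<\mathbb V\le H^2K$. Let $m$ be an integer with
$$1\le m\le\min\{d,\lfloor H/4\rfloor\lfloor\log_2|\mathcal A|\rfloor\}.$$
For every algorithm there is an MNL-MDP with $B=1$, oblivious initial states and $C_\star\le2^m|\mathcal A|$, on which $\mathbb V_K\le\mathbb V$ and $\Sigma_K\le K$ surely, and
$$\mathbb ER_K=\Omega\big(\sqrt{dmH\mathbb V}\big).$$

Taking $|\mathcal A|=2^m$ gives $\ell\le2m$, so the leading term of Theorem 6 is tight at every level of coverability. Taking $m$ maximal and $\mathbb V=H^2K$ determines the minimax regret over all finite state spaces. For $B=1$, oblivious initial states, $H\ge4$ and $K\ge d^3H$, it is
$$\tilde\Theta\Big(\sqrt{d\min\{d,H\log|\mathcal A|\}\,H^3K}\Big).$$

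**Remark 10 (The bound of Kim et al.).** Take $d=m=1$, $|\mathcal A|=2$, $K=H^3$ and $\mathbb V=H^2K$. The instance has constant $\kappa$ and forces expected regret $\Omega(H^3)$. The bound $\tilde O(dH\sqrt{\Sigma_K}+\kappa^{-1}d^{5/2}H^{5/2})$ would give $\tilde O(H^{5/2})$, so it cannot hold in general.

Their total variance lemma bounds the accumulated value variance by $O(H\Sigma_K)$ plus lower-order terms. However, one coin flip that decides the whole return has $\sigma^2\le1$ and value variance of order $H^2$. Corollary 7 gives the valid dependence on $\Sigma_K$. Their worst-case rate $dH^{3/2}\sqrt K$ is not contradicted, and we improve it by $\sqrt{d/\ell}$.

## A Missing Proofs

The symbol $\lesssim$ hides absolute constants that do not depend on $c$. Facts (F1)–(F4), rules (R1)–(R3) and Lemmas 11–13 are in Appendix B.

### A.1 Proof of Lemma 1

The two orderings of the pair have likelihood ratio $e^{t_i^\circ}$, because the normalizing constants cancel. This gives the first claim, and hence $\mathbb Et_i=\mathbb E[t_i\tanh(t_i/2)]$. The second claim follows from $|t_i|\le4B$ and
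$$\frac{|t|}{2+|t|}\le\tanh\frac{|t|}2\le\frac{|t|}2.\tag{2}$$
The left inequality in (2) is equivalent to $e^{|t|}\ge1+|t|$. ∎

### A.2 Proof of Lemma 2

*The pilot.* As in Hazan et al. (2007), projection does not increase the distance to $\theta^\star$. Therefore
$$\|\bar\theta_i-\theta^\star\|_{G_i}^2\le\|\bar\theta_{i-1}-\theta^\star\|_{G_{i-1}}^2+\iota_i\big(t_i^2-2\eta t_i+\eta^2\|x_i\|_{G_i^{-1}}^2\big).$$
Let $Y_i=t_i^2+\iota_i(t_i^2-2\eta t_i)$. Conditionally on the past, Lemma 1 gives $\mathbb EY_i\le-\mathbb Et_i^2/2$. Also $|Y_i|\le32B|t_i|\le128B^2$.

Since $e^x\le1+x+x^2$ on $[-1,1]$, the process $\exp(\sum_iY_i/(2048B^2))$ is a supermartingale. By Ville's inequality, with probability $1-e^{-L}$ all partial sums of the $Y_i$ are at most $2048B^2L$. Summing the display and using (F1),
$$\|\bar\theta_n-\theta^\star\|_{G_n}^2+\sum_{i\le n}t_i^2\le4B^2+2048B^2L+144B^2dL\le\beta.$$

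*The two designs.* The weights satisfy
$$\gamma_i\|x_i\|_{M_{i-1}^{-1}}^2\le\alpha\cdot2B/\sqrt\lambda=2B/\beta.\tag{3}$$
Put $R^2=\beta/(4B)\ge550dL$. Take a net of the Euclidean ball of radius $R/\sqrt\lambda$, with mesh $R/(10\sqrt{\lambda(1+4B^2K)})$. It can be chosen with at most $(46BK)^d\le e^{dL}$ points.

For a net point $v'$, let $a_i=1\wedge\gamma_i(x_i^\top v')^2$. We have $(e^{a/2}+e^{-3a/2})/2\le1$ on $[0,1]$, and $\iota_i$ is fair given $a_i$ and the past. Ville's inequality and a union bound show that, with probability $1-e^{-L}$,
$$\sum_{i\le n}\iota_ia_i\le3\sum_{i\le n}(1-\iota_i)a_i+4dL\qquad\text{for all }n\text{ and }v'.$$

Let $\|v\|_{M_n}=R$, and let $v'$ be the nearest net point. Then $v-v'$ has norm at most $R/10$ under both $M_n$ and $\hat M_n$. By (3), the truncation in $a_i$ is inactive for $i\le n$. Hence
$$0.81R^2\le\|v'\|_{M_n}^2\le3\|v'\|_{\hat M_n}^2+0.01R^2.$$
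This gives $\|v\|_{\hat M_n}\ge R/3$, so $M_n\preceq9\hat M_n$.

*The bias.* By the definition of $\hat\theta_n$,
$$\hat M_n(\hat\theta_n-\theta^\star)-N_n=\sum_{i\le n}(1-\iota_i)\gamma_ix_i^\circ\big(2\tanh(t_i^\circ/2)-t_i^\circ\big)-\lambda\theta^\star.$$
By (2), $|2\tanh(t/2)-t|\le t^2/2$. Also $\gamma_i\|x_i\|_{M_n^{-1}}\le\alpha$. The right side therefore has $M_n^{-1}$-norm at most $\alpha\beta/2+\sqrt\lambda=1.5\sqrt\lambda$. Finally, $M_n\preceq9\hat M_n$ implies $\|\hat M_n^{-1}v\|_{M_n}\le9\|v\|_{M_n^{-1}}$ for every $v$. ∎

### A.3 Proof of Lemma 3

It suffices to obtain the representation in law. Let $p=\mathbb P(\varsigma=1)$, let $U$ be uniform on $[0,1)$, and put $Y=\mathbf 1\{U+p\ge1\}$. Then $U'=U+p-Y$ is also uniform, and $(\varsigma-\mathbb E\varsigma)/2$ has the law of
$$Y-p=(U-\tfrac12)+(\tfrac12-U').$$
Split each of the two terms $W$ as $IW+(1-I)W$, with an independent fair bit $I$. Given $|W|=a\le1/2$, each of the four resulting pieces takes the values $-a,0,a$ with probabilities $\frac14,\frac12,\frac14$. It remains to realize this law as the difference of two standard Gaussians.

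Let $\varphi$ be the Gaussian density. The function $\min\{\varphi(t),\varphi(t+a)\}$ has integral at least $1/2$. Multiply it by a constant at most $1/2$ to obtain a function $\nu$ with integral $1/4$. Put mass $\nu(t)\,dt$ on each of $(t,t+a)$ and $(t+a,t)$. Put the remaining mass $(\varphi(t)-\nu(t)-\nu(t-a))\,dt\ge0$ on $(t,t)$. Both marginals are standard Gaussian, and the difference has the required law. ∎

### A.4 Proof of Lemma 4

Let $t=x^\top(\theta^\star-\bar\theta)$ and $\mathcal L=P/\bar P$, so that $t=\log\mathcal L(s')-\log\mathcal L(s'')$. By Cauchy–Schwarz, $\bar{\mathbb E}_zt^2\le w/\rho$, and therefore $\mathbb E_{P\otimes\bar P}t^2\le w$. Lemma 1 gives
$$\mathrm{KL}(P\|\bar P)+\mathrm{KL}(\bar P\|P)=\mathbb E_{P\otimes\bar P}t\le w/2.\tag{4}$$

(i) The logarithmic mean is at most the arithmetic mean, so (4) implies $\sum_{s'}(P-\bar P)^2/(P+\bar P)\le w/4$. Thus every real function $F_0$ satisfies
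$$|(P-\bar P)F_0|\le\tfrac12\sqrt{w\,(P+\bar P)F_0^2}.\tag{5}$$
If $0\le F_0\le1$, the right side is at most $\frac13(P+\bar P)F_0+\frac3{16}w$. In that case $PF_0\le2\bar PF_0+w$.

Taking $F_0=(F-\bar PF)^2$ gives $P(F-\bar PF)^2\le2\overline{\mathrm{sd}}(F)^2+w$, which proves the first inequality. Taking $F_0=F-\bar PF$ in (5) then proves the second. The argument is symmetric in $P$ and $\bar P$.

(ii) Let $\hat t=x^\top(\hat\theta-\bar\theta)$. Symmetrizing in $s'$ and $s''$,
$$(\hat P-P)F=\tfrac12\bar{\mathbb E}_z\Big[\big(F(s')-F(s'')\big)\big(\mathrm{clip}(\hat t)-\mathcal L(s')+\mathcal L(s'')\big)\Big].$$
We have $|\mathrm{clip}(\hat t)-\mathrm{clip}(t)|\le2\hat\chi(x)$ and $|\mathrm{clip}(t)-t|\le t^2/4$. By (4),
$$\bar{\mathbb E}_z|t-\mathcal L(s')+\mathcal L(s'')|\le2\bar P(\mathcal L-1-\log\mathcal L)=2\mathrm{KL}(\bar P\|P)\le w.$$
Split the $\hat\chi$ term according to whether $\|x\|_{M^{-1}}\le\alpha$, and apply Cauchy–Schwarz to the first part:
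$$|(\hat P-P)F|\le\sqrt2\,u_{\hat\chi}\overline{\mathrm{sd}}(F)+\bar{\mathbb E}_z\big[\hat\chi\mathbf 1\{\|x\|_{M^{-1}}>\alpha\}\big]+w.$$
Now use (i) and $\sqrt2u_{\hat\chi}\sqrt w\le u_{\hat\chi}^2+w/2$. ∎

### A.5 Proof of Lemma 5

*The case $\lambda=dL$.* Apply (F2) in each stream, revealing the coin and the unordered pair before the sign. The regressors are $(1-\iota_i)\sqrt{\gamma_i}x_i^\circ$, and the noise is $2$-sub-Gaussian. Outside probability $JHe^{-L}$, this gives $\|N\|_{\hat M^{-1}}^2\le12dL$ at all times. Lemma 2 then gives $\|\hat\theta-\theta^\star\|_M\le25\sqrt\lambda$. Hence $\hat\chi_h\le25\chi_h^\xi$ for every $\xi$, and any passing draw can be used sixteen times.

From now on the initial states are oblivious. Fix $k$ and $j$.

*Step 1: independence.* Sample in advance all coins and all standard normal vectors used to draw the $\xi$. Sample also an independent seed for each triple (episode, layer, coin value). An exploring episode generates its trajectory, its $\omega_h$ and its simulated states from the corresponding seed. This construction has the same law as the algorithm.

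Let $\mathcal H$ be generated by the coins, the normal vectors, all seeds of layers below $j$, and the steering seeds of layer $j$. A layer's tests read only the initial state, its own steering statistics, and the kernel of the layer below. By induction over episodes, the following are $\mathcal H$-measurable:

- all statistics of layers below $j$;
- the steering statistics of layer $j$;
- the set of episodes that explore in layer $j$, and their policies.

In particular, so are the measure $\mu$ and the set $\mathcal G$ of passing vectors for $(k,j)$. The set $\mathcal G$ is closed, because the left side of (1) is continuous in $\xi$. Given $\mathcal H$, the held-out episodes of layer $j$ are independent.

*Step 2: Gaussian representation.* Consider the held-out episodes of layer $j$ before episode $k$, and proceed through $h=1,\dots,H$. Let $\mathcal K_h$ be generated by $\mathcal H$, these episodes up to $z_h$, their unordered pairs at step $h$, and all auxiliary variables built at earlier steps. Given $\mathcal K_h$, the vectors $x_i^\circ$, the weights and $\hat M_h$ are fixed, and the signs are independent.

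Apply Lemma 3 independently to each sign. This gives $\hat M_h^{-1}N_h=4\sum_{l=1}^8\zeta_l$, where each $\zeta_l$ is conditionally a centered Gaussian with covariance $\Xi\preceq\hat M_h^{-1}$.

Suppose $M_h\preceq9\hat M_h$. Draw independent $\zeta_l'\sim\mathcal N(0,9M_h^{-1}-\Xi)$, and call the sixteen vectors $(\zeta_l\pm\zeta_l')/3$ by the names $\tilde\xi_h^1,\dots,\tilde\xi_h^{16}$. Each has conditional law $\mathcal N(0,M_h^{-1})$, and
$$\hat M_h^{-1}N_h=6\sum_{l=1}^{16}\tilde\xi_h^l.$$
If $M_h\not\preceq9\hat M_h$, use fresh Gaussians with this law instead.

The conditional law depends only on $\mathcal H$, and $\tilde\xi_h^l$ is $\mathcal K_{h+1}$-measurable. Therefore each $\tilde\xi^l=(\tilde\xi_h^l)_h$ has law $\mu$ given $\mathcal H$.

*Step 3: isoperimetry.* The probability that $\mu(\mathcal G)<1/2$ and the layer is cleared is at most $2^{-2L}\le e^{-L}$. If $\mu(\mathcal G)\ge1/2$, then by (F3), outside probability $16e^{-L}$ there are $\xi^l\in\mathcal G$ with $\sum_h\|\tilde\xi_h^l-\xi_h^l\|_{M_h}^2\le2L$ for all $l$. Lemma 2 then gives
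$$\Big\|\hat\theta_h-\theta_h^\star-6\sum_l\xi_h^l\Big\|_{M_h}\le14\sqrt\lambda+96\sqrt{2L}\le150\sqrt\lambda.$$
By Cauchy–Schwarz, $\hat\chi_h(x)\le150\sum_l\chi_h^{\xi^l}(x)$ when all the $\chi_h^{\xi^l}(x)$ are below one. Otherwise this inequality is trivial. A union bound over $(k,j)$ completes the proof. ∎

### A.6 Proof of Theorem 6 and Corollary 7

*Reduction to exploring episodes.* The kernel $\hat P^0$ is $\epsilon_0$-accurate, with $u=0$ and $y=1$. By Lemma 8(a), the kernel of every cleared layer is accurate.

If all layers are cleared, the played policy has zero gap under $\hat P^J$. Lemma 13 then gives $\Delta\lesssim\epsilon_J=O(1/K)$. In an exploring episode, Lemma 8(b) gives
$$\Delta=O\Big(\mathbb E_k\sum_h(y_h^\xi+u_h^\xi\tau_h)(z_{k,h})\Big),\tag{6}$$
where $\mathbb E_k$ conditions on everything before the rollout.

*Coverability.* Put $\ell_0=4\ell+8L$ and
$$\nu_h(z)=\bar{\mathbb E}_z\mathbf 1\big\{|x^\top\xi_h|>\sqrt{\ell_0}\|x\|_{M_h^{-1}}\big\}.$$
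We claim that each draw of $\xi$ satisfies, with probability at least $1-He^{-L}$,
$$\sup_\pi\mathbb E^\pi\sum_h\sqrt{\nu_h(z_h)}\le1/K.\tag{7}$$
If $\ell=d$, then (F3) gives $\|\xi_h\|_{M_h}^2\le2d+3L$ for all $h$, so $\nu=0$.

If $\ell=\log C_\star$, the left side of (7) is at most $\sum_{h,z}\sup_\pi\mathbb P^\pi(z_h=z)\sqrt{\nu_h(z)}$. By Jensen's inequality and the Gaussian tail bound, the mean of this sum over $\xi$ is at most
$$HC_\star\sqrt2e^{-\ell_0/4}=\sqrt2He^{-2L}.$$
Markov's inequality proves (7).

Let $\Lambda=(\sqrt{\ell_0}+\sqrt\lambda)^2\lesssim\ell+\lambda$ and $\Psi(x)=\min\{\|x\|_{M^{-1}}^2,\alpha\|x\|_{M^{-1}}\}$. Outside the event defining $\nu$, we have $\chi^\xi(x)\le\sqrt\Lambda\|x\|_{M^{-1}}$. Hence $u^\xi\le\sqrt{\Lambda\bar{\mathbb E}_z\Psi}+\sqrt\nu$, and
$$y^\xi+u^\xi\tau\le w+\Big(2\Lambda+\frac{\sqrt\Lambda}\alpha\Big)\bar{\mathbb E}_z\Psi+\tau\sqrt{\Lambda\bar{\mathbb E}_z\Psi}+4\sqrt\nu.\tag{8}$$

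*Potentials.* A contrast of two pilot draws is the difference of their contrasts with a common true draw. Also $\Psi(x-x')\le4\Psi(x)+4\Psi(x')$. Since the coin is fair,
$$\mathbb E_k\bar{\mathbb E}_{z_{k,h}}\Psi\le16\,\mathbb E_k[\iota_k\Psi(x_{k,h})].$$
The same holds for $\|x\|_{G^{-1}}^2$ in place of $\Psi$. Both functions are at most one on contrasts, and $\Psi(x_i)=\gamma_i\|x_i\|_{M_{i-1}^{-1}}^2$.

By (F1), each of them sums to at most $2dL$ over the steering samples of a stream. There are $J\le L$ layers. Summing over exploring episodes, (F4) gives, for each $h$,
$$\sum_k\mathbb E_k\bar{\mathbb E}_{z_{k,h}}\Psi\lesssim dL^2,\qquad\sum_k\mathbb E_kw(z_{k,h})\lesssim\rho\beta dL^2.$$

*Conclusion.* We have $\Lambda\lesssim\beta$ and $\sqrt\Lambda/\alpha\lesssim\beta(1+\sqrt{\ell/\lambda})$. Combining (6)–(8) with Cauchy–Schwarz,
$$\frac{R_K}H=O\bigg(L\sqrt{d\Lambda}\sum_h\sqrt{\sum_k\mathbb E_k\tau_h(z_{k,h})^2}+\Big(\rho+\sqrt{\ell/\lambda}\Big)\beta dHL^2\bigg).\tag{9}$$
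By (F4), $\sum_k\mathbb E_k\tau_h^2\le2\sum_kv_{k,h}/H^2+2L$. The contribution of $2L$ is absorbed by the additive term. The total failure probability is at most $(22+\lceil2L\rceil)KJHe^{-L}\le\delta$. This proves the theorem.

The bounds in terms of $\mathbb V_K$ and $\Sigma_K$ follow by Cauchy–Schwarz over $h$. The bound in terms of $K$ follows in the same way from (9) and Lemma 11. ∎

### A.7 Proof of Lemma 8

Write $\epsilon=\epsilon_{j-1}$ and $D=f-V^\star$. Let $y'$ be the rate that witnesses the accuracy of $\hat P^{j-1}$. By Lemma 13,
$$\Delta_\epsilon\lesssim\mathsf p(g)+\epsilon\lesssim\Delta_\epsilon,\qquad\mathsf S_{y'}[\mathrm{sd}(D)^2]\lesssim\Delta_\epsilon.$$

*What a test implies.* Consider (1) with $q\ge w$ and $b\le1/128$. If it holds, Lemma 12 gives, for every policy,
$$\mathsf p(q)\le8\bar{\mathsf p}(q)\le8b\big(\bar{\mathsf p}(g+w)+\epsilon\big)\le64b\big(\mathsf p(g)+\mathsf p(q)+\epsilon\big).$$
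Therefore
$$\mathsf p(q)\lesssim b\Delta_\epsilon.\tag{10}$$
If it fails, its maximizer satisfies
$$b(\mathsf p(g)+\epsilon)\le8b\big(\bar{\mathsf p}(g)+\bar{\mathsf p}(q)+\epsilon\big)\le16\bar{\mathsf p}(q)\le128\mathsf p(q).$$
Therefore
$$b\Delta_\epsilon\lesssim\mathsf p(q).\tag{11}$$

*Comparing variances.* Fix $\xi$ and drop it from $u^\xi,y^\xi,q^\xi$. Use Lemma 4(i), the triangle inequality for $\mathrm{sd}$, and the bounds $u\sqrt w\le y/2$ and $u\tau\le1$. They give
$$u\tau\le2(1\wedge q)+u\,\mathrm{sd}(D),\qquad q\le2\big(y+u\tau+u\,\mathrm{sd}(D)\big).\tag{12}$$
Since $u^2\le1\wedge y$, we have $\mathsf S_y[u^2]\le\mathsf p(y)$. By Cauchy–Schwarz,
$$\mathsf S_{y+y'}[u\,\mathrm{sd}(D)]\lesssim\sqrt{\mathsf p(y)\Delta_\epsilon}.\tag{13}$$

*Part (a).* If $\xi$ passes, (10) gives $\mathsf p(y)\lesssim c^4\Delta_\epsilon$ and $\mathsf p(q)\lesssim c^2\Delta_\epsilon$. Split $\mathsf S_y[u\tau]$ at time $T_{q+y'}$. Bound the later steps by Cauchy–Schwarz and Lemma 11, and the earlier steps by (12) and (13):
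$$\mathsf S_y[u\tau]\le\mathsf S_{q+y'}[u\tau]+\sqrt{2\mathsf p(y)\mathsf p(q+y')}\lesssim\mathsf p(q)+\sqrt{\mathsf p(y)\Delta_\epsilon}\lesssim c^2\Delta_\epsilon.$$

Take $\xi^1,\dots,\xi^{16}$ from Lemma 5, and set
$$\hat u=u_{\hat\chi},\qquad\hat y=16\cdot150^2\sum_ly^{\xi^l}.$$
Minkowski's inequality gives $\hat u\le150\sum_lu^{\xi^l}$, and hence $\hat y\ge y_{\hat\chi}\ge\hat u^2$. Lemma 4(ii) gives the first condition of Definition 3. Rules (R2) and (R3) give $\mathsf p(\hat y)\lesssim c^4\Delta_\epsilon$ and $\mathsf S_{\hat y}[\hat u\tau]\lesssim c^2\Delta_\epsilon$.

Since $\Delta_\epsilon\le2\Delta_{\epsilon/2}$, the second condition holds at level $\epsilon/2$ once $c$ is a sufficiently small absolute constant.

*Part (b).* If the policy comes from the first test, (11) gives $c^4\Delta_\epsilon\lesssim\mathsf p(y)$. If it comes from the second, (11)–(13) and (R3) give
$$c^2\Delta_\epsilon\lesssim\mathsf p(y+u\tau)+\mathsf p(y')+\mathsf S_{y+y'}[u\,\mathrm{sd}(D)]\lesssim\mathsf p(y+u\tau)+c^3\Delta_\epsilon+\sqrt{\mathsf p(y)\Delta_\epsilon}.$$
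For small $c$, the middle term is absorbed by the left side. Applying AM–GM to the last term gives $c^4\Delta_\epsilon\lesssim\mathsf p(y+u\tau)$. ∎

### A.8 Proof of Theorem 9

We use Assouad's hypercube argument on many separate tasks. Set
$$H'=\lfloor H/4\rfloor,\qquad n=\lfloor d/m\rfloor,\qquad N=\lfloor K/(nH')\rfloor\ge4dm,\qquad r_0=\sqrt{\mathbb V/(H^2K)}.$$

*Construction.* A task is a pair $(i,h)$ with $i\in[n]$ and $H'<h\le2H'$. The states are the triples $(i,h,x)$ with $x\in\{\pm1\}^m$, together with absorbing states $s_+$ and $s_-$. The reward is $r_0$ at $s_+$ and zero elsewhere. Each task is presented in $N$ episodes, which start at $(i,h,\mathbf 1)$. The remaining episodes start at $s_-$.

During the first $H'$ steps, each action deterministically writes the next $\lfloor\log_2|\mathcal A|\rfloor$ bits of $x$, until all bits are written. The state then stays fixed until step $h$, when it moves to $s_+$ or $s_-$. The feature of $s_+$ is $x/\sqrt m$, placed in the $i$-th block of $m$ coordinates. All other features are zero.

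Draw the first $nm$ coordinates of each $\theta_h^\star$ independently and uniformly from $\{\pm\sqrt{m/N}\}$, and set the rest to zero. Then $\|\theta_h^\star\|_2\le1$.

From a given initial state, at most $2^m$ states can be occupied at any one step, so $C_\star\le2^m|\mathcal A|$. Each episode has at most one random transition, so $\Sigma_K\le K$ and $\mathbb V_K\le\mathbb V$.

*Regret.* The optimal $x$ is the sign pattern of the relevant block, and each wrong bit lowers the logit by $2/\sqrt N$. The logistic function has slope at least $0.19$ on $[-1,1]$. Reaching $s_+$ is worth at least $r_0H/2$. Each wrong bit therefore costs at least $0.19\,r_0H/\sqrt N$.

Flipping one parameter sign changes $N$ Bernoulli logits by $2/\sqrt N$ each. The Kullback–Leibler divergence between the two interactions is at most $N(2/\sqrt N)^2/8=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

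Averaged over the prior, each written bit is thus wrong with probability at least $1/4$. The average regret is at least
$$nH'N\cdot\frac m4\cdot\frac{0.19\,r_0H}{\sqrt N}\gtrsim r_0Hm\sqrt{nH'K}\gtrsim\sqrt{dmH\mathbb V}.$$
Some parameter attains at least this average. ∎

## B Technical Results

### B.1 Standard Inequalities

Let $A_n=A_0+\sum_{i\le n}X_iX_i^\top$ with $A_0\succ0$, and put $\mathcal D_n=\log(\det A_n/\det A_0)$.

**(F1)** We have $\sum_{i\le n}\|X_i\|_{A_i^{-1}}^2\le\mathcal D_n$ and $\sum_{i\le n}(1\wedge\|X_i\|_{A_{i-1}^{-1}}^2)\le2\mathcal D_n$ (Hazan et al., 2007; Abbasi-Yadkori et al., 2011). For $G$, $M$ and $\hat M$, we have $\mathcal D_n\le dL$.

**(F2)** Let $X_i$ be predictable and let $\varepsilon_i$ be centered and conditionally $R$-sub-Gaussian. With probability $1-e^{-L}$, for all $n$,
$$\Big\|\sum_{i\le n}\varepsilon_iX_i\Big\|_{A_n^{-1}}^2\le R^2(\mathcal D_n+2L)$$
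(Abbasi-Yadkori et al., 2011, Theorem 1).

**(F3)** A standard Gaussian vector lies within distance $t$ of a given set of measure at least $1/2$ with probability at least $1-e^{-t^2/2}$ (Borell, 1975). Also $\mathbb P(\chi_d^2>2d+3L)\le e^{-L}$.

**(F4)** For adapted $X_k\in[0,1]$, with probability $1-e^{-L}$, $\sum_k\mathbb E[X_k\mid\text{past}]\le2\sum_kX_k+2L$. This follows from $e^{-x}\le1-x/2$ on $[0,1]$.

### B.2 Properties of Alarms

The first two rules follow from the definition of $T_q$, and they imply the third.

**(R1)** $\mathsf p(q)=\mathsf S_q[1\wedge q]$.

**(R2)** If $q\le q'$ and $\psi\ge0$, then $\mathsf p(q)\le\mathsf p(q')$ and $\mathsf S_{q'}[\psi]\le\mathsf S_q[\psi]$.

**(R3)** $\mathsf p(q+q')\le\mathsf p(q)+\mathsf S_{q+q'}[1\wedge q']\le\mathsf p(q)+\mathsf p(q')$, and $\mathsf p(Cq)\le C\mathsf p(q)$ for $C\ge1$.

**Lemma 11 (Total Variance).** Under any policy and from any history, the expected sum of the remaining $\tau_h^2$ is at most $2$. In particular, $\mathbb E^\pi\sum_{h>T_q}\tau_h^2\le2\mathsf p(q)$.

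*Proof.* By telescoping, the expected sum is at most $\mathbb E\sum_h[V_h^\star(s_h)^2-(PV_{h+1}^\star(z_h))^2]$. Since $0\le PV_{h+1}^\star(z_h)\le V_h^\star(s_h)\le1$, this is at most $2\mathbb E\sum_h[V_h^\star(s_h)-PV_{h+1}^\star(z_h)]\le2$. ∎

**Lemma 12 (Change of Measure).** If Lemma 4(i) holds and $q\ge w$, then $\mathsf p(q)\le8\bar{\mathsf p}(q)$ and $\bar{\mathsf p}(q)\le8\mathsf p(q)$ for every policy.

*Proof.* Let $X$ be the conditional probability of $\{T_q\le H\}$ under $P$, viewed as a function of the history. Put $\Phi(x)=x+x^2$, and follow $\Phi(X)$ under $\bar P$.

Drawing an action or an $\omega_h$ does not decrease its mean, by convexity. At a transition, let $F(s')$ be the next value of $X$, so that the current value is $PF$. Then
$$\begin{aligned}\bar P\Phi(F)-\Phi(PF)&=(1+2PF)(\bar P-P)F+\bar P(F-PF)^2\\&\ge-3\big(\sqrt w\,\overline{\mathrm{sd}}(F)+w\big)+\overline{\mathrm{sd}}(F)^2\ge-6w.\end{aligned}$$
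The left side is also at least $-2$, so it is at least $-6(1\wedge q)$.

Stop after step $T_q\wedge H$, when $X=\mathbf 1\{T_q\le H\}$. Rule (R1) under $\bar P$ gives $2\bar{\mathsf p}(q)\ge\mathsf p(q)-6\bar{\mathsf p}(q)$. The other inequality is symmetric. ∎

### B.3 Properties of Accurate Kernels

**Lemma 13.** Let $c\le1/100$, and let $\hat P$ be $\epsilon$-accurate with rates $u,y$. Let $f$ and $g$ be its optimal value and gap functions, and put $D=f-V^\star$. For every policy,
$$\Delta_\epsilon\lesssim\mathsf p(g)+\epsilon\lesssim\Delta_\epsilon,\qquad\mathsf S_y[\mathrm{sd}(D)^2]\lesssim\Delta_\epsilon,$$
where $\mathrm{sd}(D)$ at step $h$ means $\mathrm{sd}(D_{h+1})$.

*Proof.* Let $g^\star$ be the true gap function and let $\zeta_h=(\hat P-P)f_{h+1}$. The Bellman equations give
$$D_h(s)-PD_{h+1}(z)=g_h(z)-g_h^\star(z)+\zeta_h(z).\tag{14}$$
Fix a rate $q\ge y$, and write
$$p=\mathsf p(q),\qquad\Gamma=\mathsf S_q[g],\qquad W=\mathsf S_q[\mathrm{sd}(D)^2],\qquad Z=\mathsf S_q[|\zeta|].$$

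The expected regret remaining after an alarm is at most one, so $\Delta-p\le\mathsf S_q[g^\star]\le\Delta$. Also $|D|\le1$ and $D_{H+1}=0$. Telescoping $D$ and $D^2$ up to step $T_q\wedge H$, and using (14),
$$|D_1-\Gamma+\Delta|\le Z+2p,\qquad W\le p+2(\Gamma+\Delta+Z),$$
where $D_1$ is evaluated at the initial state.

Accuracy and $|\zeta|\le1$ give $|\zeta|\le2u\tau+2u\,\mathrm{sd}(D)+2(1\wedge y)$. By Cauchy–Schwarz,
$$Z\le2c\Delta_\epsilon+2\sqrt{c^3\Delta_\epsilon W}+2c^3\Delta_\epsilon\le3c\Delta_\epsilon+cW.$$
These three inequalities imply
$$W\le3(p+\Gamma+\Delta_\epsilon),\qquad|D_1-\Gamma+\Delta|\le0.1(\Gamma+\Delta_\epsilon)+3p.\tag{15}$$

First take $q=y$. The right side of the second inequality is then at most $0.2(\Gamma+\Delta_\epsilon)$. A greedy policy of $\hat P$ has $\Gamma=0$, which shows $D_1\le\epsilon$. A true optimal policy has $\Delta=0$, which shows $D_1\ge-\epsilon$. For an arbitrary policy we now get $\Gamma\le1.5\Delta_\epsilon$. Hence $W\lesssim\Delta_\epsilon$, and by (R3), $\mathsf p(g)\le\mathsf p(y)+\Gamma\lesssim\Delta_\epsilon$.

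Finally take $q=y+g$. Then $\Gamma\le\mathsf p(g)$ and $p\le c^3\Delta_\epsilon+\mathsf p(g)$. So (15) gives
$$\Delta\le\epsilon+4.1\,\mathsf p(g)+0.2\Delta_\epsilon,$$
which proves $\Delta_\epsilon\lesssim\mathsf p(g)+\epsilon$. ∎
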